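\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\OI}{\mathrm{OI}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title[Expander designs outperform restricted isometries]{Expander designs outperform restricted isometries in multi-response regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Lasso; Dantzig selector; Expander; Restricted isometry; Mixed norm}

\begin{abstract}
Expander designs are known to match Gaussian designs in sparse regression, although they lack the restricted isometry property. We ask whether they can do better. They can, by a polynomial factor, when $m$ responses share the design and the risk is measured in the $\ell_1/\ell_q$ norm with $q>2$.

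Expander designs give an oracle inequality of order $s$ from $O(s\log p)$ observations, for every $m$ and every norm on the responses. Among designs whose largest $s$-sparse eigenvalue is at most $\Lambda$, the least number of observations that allows any estimator to do so is $s\min\{m,\sqrt{s/\Lambda}\}^{1-2/q}$, up to logarithmic factors. For Gaussian designs it is $s\min\{m,s\}^{1-2/q}$.

In particular, for $q=\infty$ and $m=s$, expanders need about $s$ observations, the best restricted isometries $s^{3/2}$, and Gaussian designs $s^2$.
\end{abstract}
\maketitle

\section{Introduction}

Two families of design matrices allow one to estimate an almost $s$-sparse vector of $\R^p$ from about $s\log p$ noisy observations. The first consists of matrices with the restricted isometry property ($\mathrm{RIP}_2$), such as Gaussian matrices \cite{CT}. The second consists of adjacency matrices of unbalanced expander graphs \cite{Ber}. De Castro \cite{dC} proved that the lasso and the Dantzig selector have the same order of $\ell_1$-risk on the second family as on the first, and found the two families alike in simulations. Since sparse matrices with few rows cannot be restricted isometries \cite{Cha,NN}, expanders appear there as designs that succeed in spite of a defect.

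We ask whether the defect is useful. \emph{Is there a form of the oracle inequality of \cite{dC} that holds on expander designs and fails on every restricted isometry of comparable size?}

To answer, let $m$ responses be recorded in each run of the experiment:
\[
Y=\X B^\star+Z,\qquad \X\in\R^{n\times p},\quad B^\star\in\R^{p\times m},
\]
where $Z$ has independent $\mathcal N(0,\sigma^2)$ entries and $\sigma>0$ is known. Write $x_j$ for the columns of $\X$. For a coefficient matrix $B$, write $B_j$ for its rows and $B_S$ for its restriction to the rows in $S$. Given a norm $E$ on $\R^m$, put $\norm B_{1,E}=\sum_j\norm{B_j}_E$, and write $\norm B_{1,q}$ when $E=\ell_q$. Thus the $\ell_1/\ell_\infty$-risk charges each variable for its worst error among the responses. The entrywise $\ell_r$ norm of a matrix is $\abs{\,\cdot\,}_r$. We consider the lasso
\begin{equation}\label{lasso}
B^\ell\in\arg\min_B\big\{\abs{Y-\X B}_2^2+\lambda_\ell\norm B_{1,E}\big\},
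\end{equation}
and the Dantzig selector
\begin{equation}\label{dantzig}
B^{\rm d}\in\arg\min_B\norm B_{1,E}\quad\text{s.t.}\quad\max_{w\in\W}\norm{w^\top(Y-\X B)}_{E'}\le\lambda_{\rm d}.
\end{equation}
Here $E'$ is a second norm and, as in \cite{JN}, $\W$ is a finite set of test vectors of Euclidean norm at most one. The classical choice for $\W$ is the set of columns of $\X$.

Throughout, $s\ge4$, $p\ge s^2$, $2\le q\le\infty$ and $K_1,K_2\ge1$. The letters $c,C$ denote positive universal constants.

\begin{definition}[$\OI(K_1,K_2)$]
Given $s,m,q$, a design $\X$ satisfies $\OI(K_1,K_2)$ if there is an estimator $\hat B$ such that, for every $B^\star$, with probability at least $0.9$,
\begin{equation}\label{OI}
\norm{\hat B-B^\star}_{1,q}\le K_1\,\sigma\,m^{1/q}s+K_2\min_{\abs S\le s}\norm{B^\star_{S^c}}_{1,q}.
\end{equation}
\end{definition}

\noindent The first term allows an error of $K_1\sigma$ on each entry of $s$ rows. For $m=1$ and $K_1$ of order $\sqrt{\log p}$, this is the $\ell_1$-risk bound of \cite{dC}. On expanders, further responses cost no further observations.

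\begin{theorem}\label{thm:exp}
There is an expander design with $n\le Cs\log p$ that satisfies $\OI(C\sqrt{\log(pm)},3)$ for all $m$ and $q$. For each fixed $\alpha>0$, one can construct in deterministic polynomial time an expander design with $n\le C_\alpha s^{1+\alpha}(\log p)^{4+4/\alpha}$ that satisfies $\OI(C_\alpha(\log pm)^{3/2+1/\alpha},3)$ for all $m$ and $q$.
\end{theorem}

Our main result gives the price of the restricted isometry property. Let $\Lambda_s(\X)$ be the maximum of $\norm{\X\gamma}_2^2$ over $s$-sparse unit vectors. It lies in $[1,s]$ when the columns have norm one, and $\mathrm{RIP}_2$ requires it to be bounded.

\begin{theorem}\label{thm:main}
Let $3/2\le\Lambda\le s$ and
\[
n_\star=s\,\min\big\{m,\sqrt{s/\Lambda}\big\}^{1-2/q}.
\]
\begin{enumerate}
\item[(i)] If $\Lambda_s(\X)\le\Lambda$ and $\X$ satisfies $\OI(K_1,K_2)$, then
\[
n\ge\frac{c\,n_\star}{K_2(K_1+K_2)\log(2m)}.
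\]
\item[(ii)] There is a design with unit columns and $n\le Cn_\star\log^2p$ that satisfies $\OI(C\log(pm),4)$ and
$\frac12\norm\gamma_2^2\le\norm{\X\gamma}_2^2\le\Lambda\norm\gamma_2^2$ for all $s$-sparse $\gamma$.
\end{enumerate}
\end{theorem}

\noindent Take $q=\infty$ and $m=s$, and ignore logarithmic factors. Restricted isometries then need $s^{3/2}$ rows, whatever the estimator, and the exponent is exact. Even the deterministic expanders with $\alpha<1/2$ do polynomially better. Moreover, any design that competes with random expanders has $\Lambda_s(\X)$ of order $s$, the largest possible value. Gaussian designs fall further behind.

\begin{theorem}\label{thm:gauss}
Let $\X$ have independent $\mathcal N(0,1/n)$ entries and let $n_{\rm G}=s\min\{m,s\}^{1-2/q}$.
\begin{enumerate}
\item[(i)] If $n<c\,n_{\rm G}/K_2^2$ then, with probability at least $1-e^{-cp}$, $\X$ fails $\OI(K_1,K_2)$ for every $K_1$.
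\item[(ii)] If $n\ge Cn_{\rm G}\log p$ then, with probability at least $1-1/p$, $\X$ satisfies $\OI(C\sqrt{\log(pm)},4)$.
\end{enumerate}
\end{theorem}

As in \cite{dC}, the design is fixed first and must then serve all targets. The lower bounds use targets that are only approximately sparse. In the absence of noise, exactly sparse ones can be recovered one response at a time. The separation also has a consequence for a single response, see Proposition~\ref{prop:linear}.

For $q=2$, oracle inequalities are known \cite{LPGT}, and the null space property is equivalent to the scalar one \cite{LL}. The $\ell_1/\ell_\infty$ penalty comes from \cite{TVW,Tro}. The guarantees based on coherence \cite{Tro,CH} need $n$ of order $s^2$ at least. For Gaussian designs and the different goal of support recovery, Theorem~2 of \cite{NW} assumes $n$ of order $ms(m+\log p)$. Expanders are combined with a group penalty in \cite{Kyr}, for one response and with an expansion constant that decreases with the group size. The fact that hashing suits $\ell_1$-sums of arbitrary normed spaces is used for randomized sketching in \cite{ADIW}. In the same spirit, Theorem~\ref{thm:exp} is a direct adaptation of \cite{Ber,dC}. The main contribution is Theorem~\ref{thm:main}. We know of no earlier result showing that the restricted isometry property forces a polynomial loss on every estimator.

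Section~\ref{sec:graphs} recalls expander graphs, and Section~\ref{sec:oracle} proves oracle inequalities for them in every norm. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:constr} constructs the designs that attain them.

\section{Unbalanced expander graphs}\label{sec:graphs}

Consider a simple bipartite graph with left vertices $[p]=\{1,\dots,p\}$, all of degree $d$, and $n$ right vertices. Let $N(J)$ be the set of neighbors of $J\subseteq[p]$ and let $\Phi\in\{0,1\}^{n\times p}$ be the adjacency matrix.

\begin{definition}[Expander design]
The matrix $\X=\Phi/\sqrt d$ is an expander design if, with $\varepsilon=1/12$,
\begin{equation}\label{expansion}
\abs{N(J)}\ge(1-\varepsilon)\,d\,\abs J\qquad\text{whenever }\abs J\le2s.
\end{equation}
\end{definition}

\noindent We need the usual random construction in the following form.

\begin{lemma}\label{lem:random}
Let $d=\lceil2\log_2p\rceil$ and $M=2^{25}s$. There are maps $h_1,\dots,h_d:[p]\to[M]$ such that the graph with right vertices $[d]\times[M]$ and $N(j)=\{(t,h_t(j)):t\le d\}$ satisfies \eqref{expansion}.
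\end{lemma}
\begin{proof}
Draw the values $h_t(j)$ independently and uniformly. Given $J$ of size $k\le2s$, reveal its $dk$ edges in turn. Each ends at an already visited vertex with conditional probability at most $2^{-24}$. So \eqref{expansion} fails for $J$ with probability at most $2^{dk}2^{-24dk/12}\le p^{-2k}$. Finally, $\sum_{k\ge1}p^kp^{-2k}<1$.
\end{proof}

\begin{theorem}[\cite{GUV}]\label{thm:GUV}
For each fixed $\alpha>0$, a graph satisfying \eqref{expansion} with $d\le C_\alpha(\log p\log s)^{1+1/\alpha}$ and $n\le d^2(2s)^{1+\alpha}$ can be constructed in deterministic polynomial time.
\end{theorem}

\section{Oracle inequalities and proofs}\label{sec:oracle}

For a norm $E$ on $\R^m$, a number $a\ge1$ and a standard Gaussian vector $g\in\R^m$, set
\[
\rho_E(a)=\E\norm g_E+\sqrt{2\log(pa)}\,\max_{\norm u_2=1}\norm u_E .
\]
Since $\E\norm g_\infty\le\sqrt{2\log(2m)}$, we have
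\begin{equation}\label{rho}
\rho_{\ell_q}(a)\le C\,m^{1/q}\sqrt{\log(pma)}.
\end{equation}

\subsection{Lasso case}
\begin{theorem}\label{thm:lasso}
Let $\X$ be an expander design. Let $E$ be any norm, scaled so that $\norm\cdot_E\le\norm\cdot_2$, and let $E^*$ be its dual. If $\lambda_\ell\ge12\,\sigma\rho_{E^*}(p)$ then, with probability at least $1-1/p$, for all $S$ with $1\le\abs S\le s$,
\begin{align*}
\norm{B^\ell-B^\star}_{1,E}&\le2\lambda_\ell\abs S+4\norm{B^\star_{S^c}}_{1,E},\\
\abs{\X B^\ell-\X B^\star}_2&\le2\lambda_\ell\sqrt{\abs S}+\norm{B^\star_{S^c}}_{1,E}/\sqrt{\abs S}.
\end{align*}
\end{theorem}

\noindent Theorem~\ref{thm:gauss}(i) allows any $K_1$, so for $E=\ell_q$ the first inequality already fails on Gaussian designs with $n<c\,n_{\rm G}$.

\subsection{Proof of Theorem \ref{thm:lasso}}
The key step is a vector-valued form of Lemma~3.2 in \cite{dC}, proved by the edge count of \cite{Ber}. For a set $I$ of right vertices, put $w_I=\mathbf 1_I/\sqrt d$.

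\begin{lemma}\label{lem:key}
Let $\X$ be an expander design, $E$ any norm, $\Gamma\in\R^{p\times m}$ and $1\le\abs S=k\le s$. There are disjoint sets $I_1,\dots,I_k$, each contained in some $N(j)$, such that
\[
\norm{\Gamma_S}_{1,E}\le\sum_{i=1}^k\norm{w_{I_i}^\top\X\Gamma}_E+\frac16\norm\Gamma_{1,E}.
\]
\end{lemma}
\begin{proof}
Relabel the rows so that $a_j=\norm{\Gamma_j}_E$ is nonincreasing. It suffices to treat $S=[k]$. Put
\[
I_i=N(i)\setminus N([i-1]),\qquad c_j=\abs{N(j)\cap N([\min(j-1,k)])}.
\]
Then $\abs{I_i}=d-c_i$ for $i\le k$, and $\sum_{i\le k,\,i\ne j}\abs{I_i\cap N(j)}=c_j$ for all $j$. Since $d\,w_{I_i}^\top\X\Gamma=\sum_j\abs{I_i\cap N(j)}\,\Gamma_j$, the triangle inequality gives
\[
d\sum_{i\le k}\norm{w_{I_i}^\top\X\Gamma}_E\ge d\sum_{i\le k}a_i-\sum_{j\le p}c'_ja_j,
\]
where $c_j'=2c_j$ for $j\le k$ and $c_j'=c_j$ otherwise. By Abel summation, it is enough to prove that $\sum_{j\le t}c'_j\le2\varepsilon dt$ for every $t$.

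For $t\le k$ we have $\sum_{j\le t}c_j=dt-\abs{N([t])}\le\varepsilon dt$, as required. In particular, $b=\sum_{j\le k}c_j\le\varepsilon dk$. For $t>k$, cut $\{k+1,\dots,t\}$ into $h$ sets $J$ of size at most $k$, where $1\le h\le t/k$. Applying \eqref{expansion} to $S\cup J$ gives $b+\sum_{j\in J}c_j\le\varepsilon d(k+\abs J)$. Summing over the sets $J$,
\[
\sum_{j\le t}c_j'\le(2-h)b+\varepsilon d(hk+t-k)\le\varepsilon dk+\varepsilon d(2t-k)=2\varepsilon dt.\qedhere
\]
\end{proof}

We now drop the subscript from $\norm\cdot_{1,E}$. The vectors $w_{I_i}$ are orthogonal and have norm at most one. When $\norm\cdot_E\le\norm\cdot_2$, the lemma and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{UDP}
\norm{\Gamma_S}\le\sqrt k\,\abs{\X\Gamma}_2+\norm\Gamma/6.
\end{equation}
Put $T=\norm{B^\star_{S^c}}$. For every $\Gamma$, the triangle inequality gives
\begin{equation}\label{cone}
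\norm{B^\star}-\norm{B^\star+\Gamma}\le2\norm{\Gamma_S}-\norm\Gamma+2T.
\end{equation}
By Proposition~\ref{prop:noise} below, $\max_j\norm{x_j^\top Z}_{E^*}\le\lambda_\ell/12$ with probability at least $1-1/p$. Work on this event, with $\Gamma=B^\ell-B^\star$ and $r=\abs{\X\Gamma}_2$. Optimality in \eqref{lasso} gives
\[
r^2\le\lambda_\ell\norm\Gamma/6+\lambda_\ell\big(\norm{B^\star}-\norm{B^\ell}\big).
\]
Inserting \eqref{cone} and \eqref{UDP}, we get
\[
r^2+\tfrac12\lambda_\ell\norm\Gamma\le2\lambda_\ell\sqrt k\,r+2\lambda_\ell T.
\]
The first claim follows from $2\lambda_\ell\sqrt k\,r-r^2\le\lambda_\ell^2k$. The second is trivial if $r\le2\lambda_\ell\sqrt k$, and otherwise follows on dividing by $r$.\qed

\subsection{Dantzig selector case}
The tuning of the lasso involves the dual norm of the noise. The Dantzig selector needs only the norm $E$ itself, which is smaller when $E=\ell_q$.

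\begin{theorem}\label{thm:dantzig}
Let $\X$ be an expander design and $E'=E$ any norm. Let $\W$ consist of all $w_I$ with $I\subseteq N(j)$ for some $j$, and let $\lambda_{\rm d}=\sigma\rho_E(p2^d)$. With probability at least $1-1/p$,
\[
\norm{B^{\rm d}-B^\star}_{1,E}\le\min_{\abs S\le s}\big[6\lambda_{\rm d}\abs S+3\norm{B^\star_{S^c}}_{1,E}\big].
\]
If instead $\W$ is the canonical basis of $\R^n$ and $\lambda_{\rm d}=\sigma\rho_E(n)$, the same holds with $6\sqrt d$ in place of $6$.
\end{theorem}

\noindent Theorem~\ref{thm:exp} follows from \eqref{rho}. Use the first choice of $\W$ for the graph of Lemma~\ref{lem:random}, and the second for that of Theorem~\ref{thm:GUV}. In both cases \eqref{dantzig} is a convex program of polynomial size.

\subsection{Proof of Theorem \ref{thm:dantzig}}
We state the usual argument for a general design, since it is needed again in Section~\ref{sec:constr}.

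\begin{lemma}\label{lem:DS}
Let $\kappa<1/2$. Suppose that a design $\X$ and a set $S$ satisfy
\begin{equation}\label{H}
\norm{\Gamma_S}_{1,E}\le D\max_{w\in\W}\norm{w^\top\X\Gamma}_{E'}+\kappa\norm\Gamma_{1,E}\qquad\text{for all }\Gamma.
\end{equation}
On the event $\max_{w\in\W}\norm{w^\top Z}_{E'}\le\lambda_{\rm d}$,
\[
\norm{B^{\rm d}-B^\star}_{1,E}\le\frac{4D\lambda_{\rm d}+2\norm{B^\star_{S^c}}_{1,E}}{1-2\kappa}.
\]
\end{lemma}
\begin{proof}
On this event $B^\star$ is feasible. So $\Gamma=B^{\rm d}-B^\star$ satisfies $\max_w\norm{w^\top\X\Gamma}_{E'}\le2\lambda_{\rm d}$ and, by \eqref{cone}, $\norm\Gamma\le2\norm{\Gamma_S}+2\norm{B^\star_{S^c}}$. Now insert \eqref{H}.
\end{proof}

Lemma~\ref{lem:key} gives \eqref{H} with $\kappa=1/6$, where $D=\abs S$ for the first choice of $\W$ and $D=\sqrt d\,\abs S$ for the second. The next proposition bounds the probability of the event and ends the proof.\qed

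\subsection{Noise control}
\begin{proposition}\label{prop:noise}
Let $E$ be any norm and let $\W$ consist of at most $a$ vectors of Euclidean norm at most one. Then $\max_{w\in\W}\norm{w^\top Z}_E\le\sigma\rho_E(a)$ with probability at least $1-1/p$.
\end{proposition}
\begin{proof}
The vector $w^\top Z$ has the law of $\sigma\norm w_2\,g$. Gaussian concentration for Lipschitz functions gives $\mathbb P(\norm g_E>\rho_E(a))\le1/(pa)$. Take a union bound.
\end{proof}

\section{Standard conditions as obstructions}\label{sec:lower}

\subsection{RIP property}
We prove Theorem~\ref{thm:main}(i). If the sparse eigenvalue is small, a typical column can be imitated by a combination of columns with small coefficients. Such a combination has a large $\ell_1$ norm. However, when different columns are imitated in different responses, the $\ell_1/\ell_\infty$ norm counts only the largest coefficient of each row. The next lemma measures this saving.

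\begin{lemma}\label{lem:ridge}
Let $\Lambda_s(\X)\le\Lambda$ and $\eta>0$. There are a set $S$ of size $s$ and vectors $\xi^i\in\R^p$, $i\in S$, such that
\begin{gather}
\norm{x_i-\X\xi^i}_2\le\eta\quad\text{for all }i\in S,\label{Ra}\\
\sum_{j\le p}\Big(\sum_{i\in S}(\xi^i_j)^2\Big)^{1/2}\le2\sqrt{sn},\qquad
\sum_{j\le p}\max_{i\in S}\abs{\xi_j^i}\le\frac{2n}\eta\sqrt{\frac\Lambda s}.\label{Rb}
\end{gather}
\end{lemma}
\begin{proof}
Put $\tau=\eta^2p/n$. For $i\le p$, let $v_i=(\X\X^\top+\tau I)^{-1}x_i$ and $\xi^i=\X^\top v_i$. If $\mu_1,\dots,\mu_n$ are the eigenvalues of $\X\X^\top$, then
\[
\sum_{i\le p}\norm{v_i}_2^2=\sum_{k\le n}\frac{\mu_k}{(\mu_k+\tau)^2}\le\frac n{4\tau},\qquad
\sum_{i\le p}\norm{\xi^i}_2^2=\sum_{k\le n}\frac{\mu_k^2}{(\mu_k+\tau)^2}\le n.
\]
By Markov's inequality, at least $p/2$ indices satisfy both
\[
\norm{v_i}_2\le\sqrt{\frac n{\tau p}}=\frac n{\eta p}\qquad\text{and}\qquad\norm{\xi^i}_2^2\le\frac{4n}p.
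\]
Let $S$ consist of $s$ of them. The identity $x_i-\X\xi^i=\tau v_i$ gives \eqref{Ra}. The Cauchy--Schwarz inequality gives the first part of \eqref{Rb}.

For the second part, sort the indices $j$ into $s$ classes according to an $i\in S$ that attains the maximum. Cut each class into pieces of size at most $s$, using at most $p/s+s\le2p/s$ pieces in all. Let $J$ be a piece of class $i$, and $\X_J$ the corresponding columns. Its contribution is
\[
\norm{\X_J^\top v_i}_1\le\sqrt{s\Lambda}\,\norm{v_i}_2\le\sqrt{s\Lambda}\,\frac n{\eta p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
We use Assouad's method. Set $L=\log(2m)$ and
\[
\nu=\big\lfloor\min\{m,\sqrt{s/\Lambda}\}\big\rfloor,\quad t=\lfloor m/\nu\rfloor,\quad a=10K_1\sigma(m/t)^{1/q},\quad\eta=\frac\sigma{2a}.
\]
Since $m/t\le2\nu$, we have $1/\eta\le30K_1\nu^{1/q}$. Take $S$ and the $\xi^i$ from Lemma~\ref{lem:ridge}.

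\emph{The prior.} Fix $\nu$ disjoint groups of $t$ responses. Independently for each $i\in S$, choose a group uniformly at random. Let $u_i\in\R^m$ have independent random signs on this group and zeros elsewhere. With $e_i$ the canonical basis of $\R^p$, put
\[
H=\sum_{i\in S}e_iu_i^\top,\qquad\Xi=\sum_{i\in S}\xi^iu_i^\top,\qquad B^\star=a(H-\Xi).
\]
Then $\norm{B^\star_{S^c}}_{1,q}\le a\norm\Xi_{1,q}$.

\emph{The size of $\Xi$.} Fix $j$, and put $V_j=\sum_i(\xi_j^i)^2$ and $b_j=\max_i\abs{\xi_j^i}$. For each of the $\nu t$ responses $l$ in the groups, $\Xi_{jl}$ is a sum of independent centered variables bounded by $b_j$, with total variance $V_j/\nu$. Bernstein's maximal inequality \cite[Corollary~2.6 and Theorem~2.10]{BLM} states that, for such sums,
\[
\E\max_l\abs{\Xi_{jl}}\le\sqrt{2LV_j/\nu}+Lb_j/3.
\]
Also $\norm{\Xi_j}_q\le(\nu t)^{1/q}\max_l\abs{\Xi_{jl}}$. Sum over $j$, and use \eqref{Rb} and $\sqrt{\Lambda/s}\le1/\nu$. With $\theta=nL/(s\nu^{1-2/q})$, this gives
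\begin{equation}\label{Xi}
t^{-1/q}\,\E\norm\Xi_{1,q}\le\nu^{1/q}\Big(3\sqrt{\frac{snL}\nu}+\frac{nL}{\eta\nu}\Big)\le s\big(3\sqrt\theta+30K_1\theta\big).
\end{equation}

\emph{The signs cannot be estimated.} Let $\hat B$ be the estimator of \eqref{OI}. Condition on the choice of groups and on all signs but one, say $u_{il}$. By \eqref{Ra}, its two values give means $\X B^\star$ at Euclidean distance at most $2a\eta=\sigma$. The two laws of $Y$ are then within $1/\sqrt{2\pi}<0.4$ in total variation. Hence $u_{il}\hat B_{il}\le0$ with conditional probability at least $0.3$.

Let $f_i$ be the fraction of the $t$ signs of $u_i$ for which this happens, and let $F=\sum_{i\in S}f_i$. Then $0\le F\le s$ and $\E F\ge0.3s$. Each such entry of $\hat B_i-au_i$ has modulus at least $a$, so $\norm{\hat B_i-au_i}_q\ge a\,t^{1/q}f_i$.

\emph{Conclusion.} Let $\Omega$ be the event \eqref{OI}. It has probability at least $0.9$, so $\E(F\mathbf 1_\Omega)\ge0.2s$. On $\Omega$,
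\[
a\,t^{1/q}F\le\norm{\hat B-aH}_{1,q}\le K_1\sigma m^{1/q}s+(K_2+1)\,a\norm\Xi_{1,q}.
\]
Divide by $a\,t^{1/q}$, take expectations and use \eqref{Xi}. This yields
\[
0.2\le0.1+2K_2\big(3\sqrt\theta+30K_1\theta\big).
\]
Therefore $\theta\ge c/(K_2(K_1+K_2))$. Since $s\nu^{1-2/q}\ge n_\star/2$, the claim follows.
\end{proof}

\subsection{Distortion of the row space}
Let $V\subseteq\R^p$ be the row space of $\X\ne0$. Its distortion is
\[
\delta(\X)=\max_{v\in V\setminus\{0\}}\sqrt p\,\norm v_2/\norm v_1.
\]
A small distortion of the kernel is known to help sparse recovery. A small distortion of the row space has the opposite effect here. This is akin to the scarcity of bounded projections in the random normed spaces of Gluskin and Szarek, see \cite{Sza}.

\begin{proposition}\label{prop:dist}
If $\X$ satisfies $\OI(K_1,K_2)$, then $n\ge n_{\rm G}/(4K_2\,\delta(\X))^2$.
\end{proposition}
\begin{proof}
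Let $\nu=\min\{m,s\}$ and $k=\lfloor s/\nu\rfloor$, so that $k\nu\ge s/2$. Let $\Pi$ be the orthogonal projection onto $V$. Its trace is at most $n$, so at least $p/2$ indices satisfy $\norm{\Pi e_i}_2^2\le2n/p$. Among them choose disjoint sets $S_1,\dots,S_\nu$ of size $k$. By averaging over signs, there are vectors $h^l=\sum_{i\in S_l}\pm e_i$ with $\norm{\Pi h^l}_2^2\le2kn/p$. For $v\in V$,
\[
\abs{\langle h^l,v\rangle}\le\norm{\Pi h^l}_2\norm v_2\le\frac{\delta(\X)\sqrt{2kn}}p\,\norm v_1.
\]
By the Hahn--Banach theorem, there is $\xi^l\in\R^p$ with
\begin{equation}\label{HB}
\X\xi^l=\X h^l,\qquad\norm{\xi^l}_\infty\le\delta(\X)\sqrt{2kn}/p.
\end{equation}
Let $H$ and $\Xi$ have columns $h^l$ and $\xi^l$, completed by zero columns. Then $H$ has at most $s$ nonzero rows, $\norm H_{1,q}=k\nu$, and $\norm\Xi_{1,q}\le\nu^{1/q}\delta(\X)\sqrt{2kn}$.

For $a>0$, the targets $aH$ and $a\Xi$ give the same law to $Y$. Some value of $\hat B$ thus satisfies \eqref{OI} for both, whence
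\[
a\norm{H-\Xi}_{1,q}\le2K_1\sigma m^{1/q}s+K_2\,a\norm\Xi_{1,q}.
\]
Letting $a\to\infty$ gives $k\nu\le2K_2\,\nu^{1/q}\delta(\X)\sqrt{2kn}$. Square this and use $k\nu\ge s/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}(i)]
Since $n_{\rm G}\le s^2\le p$, we may assume $n\le p/2$. The row space of $\X$ is uniformly distributed. By Kashin's theorem \cite{Kas}, a uniformly distributed subspace of dimension at most $p/2$ has distortion at most $C$ with probability at least $1-e^{-cp}$. Apply Proposition~\ref{prop:dist}.
\end{proof}

\subsection{Comparison with linear oracles}
Return to the single response model $y=\X\beta^\star+z$ of \cite{dC}. The benchmark there is an oracle who is told where the largest coordinates are. On an expander design this oracle can use a linear estimator. On a restricted isometry with far fewer than $s^{3/2}$ rows, no linear estimator, least squares included, attains the $\ell_1$-risk bound that the lasso attains without being told.

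\begin{proposition}\label{prop:linear}
Say that $\X$ has linear oracles with constants $(K_1,K_2)$ if, for each $S$ of size $s$, there is $M_S\in\R^{p\times n}$ such that
\[
\E\norm{M_Sy-\beta^\star}_1\le K_1\sigma s+K_2\norm{\beta^\star_{S^c}}_1\qquad\text{for all }\beta^\star\in\R^p.
\]
Every expander design has linear oracles with constants $(2,3)$. Any design that has linear oracles with constants $(K_1,K_2)$ satisfies
\[
n\ge\frac{s^{3/2}}{12K_1K_2\sqrt{\Lambda_s(\X)}}\qquad\text{and}\qquad n\ge\frac{s^2}{2K_2^2\,\delta(\X)^2}.
\]
\end{proposition}
\begin{proof}
By \eqref{expansion}, for each $J\subseteq S$ at least $5d\abs J/6$ right vertices have exactly one neighbor in $J$. So some element of $J$ has at least $5d/6$ neighbors of its own. Placing such an element last and repeating, we can label $S$ as $[s]$ so that each $I_i=N(i)\setminus N([i-1])$ has size at least $5d/6$.

Let $W$ have columns $\sqrt d\,\mathbf 1_{I_i}/\abs{I_i}$, which have Euclidean norm at most $\sqrt{6/5}$. As the $I_i$ are disjoint, the columns of $W^\top\X$ have $\ell_1$ norm at most $6/5$. For the same reason $W^\top\X_S=I+R$, where the columns of $R$ have $\ell_1$ norm at most $1/5$. Estimate $\beta^\star_S$ by $(I+R)^{-1}W^\top y$ and the other coordinates by zero. With $T=\norm{\beta^\star_{S^c}}_1$, the risk is at most
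\[
\tfrac54\big(\sqrt{6/5}\,\sigma s+\tfrac65T\big)+T\le2\sigma s+3T.
\]

Conversely, let $w_i$ be the rows of $M_S$. Taking $\beta^\star=0$ gives $\sum_i\norm{w_i}_2\le\sqrt{\pi/2}\,K_1s$. Jensen's inequality and scaling give $\norm{(M_S\X-I)\beta}_1\le K_2\norm{\beta_{S^c}}_1$ for all $\beta$. Hence $\langle w_i,x_i\rangle=1$ for $i\in S$, and $\sum_{i\in S}\abs{\langle w_i,x_j\rangle}\le K_2$ for every $j$. For any vectors $\xi^i$ it follows that
\[
s=\sum_{i\in S}\langle w_i,x_i\rangle\le\sqrt{\pi/2}\,K_1s\max_{i\in S}\norm{x_i-\X\xi^i}_2+K_2\sum_j\max_{i\in S}\abs{\xi_j^i}.
\]
For the first bound, choose $S$ and the $\xi^i$ by Lemma~\ref{lem:ridge} with $\eta=1/(3K_1)$. For the second, choose them by \eqref{HB} with $\nu=s$ and $k=1$.
\end{proof}

\section{Construction of design matrices attaining the lower bounds}\label{sec:constr}

\subsection{Dense construction}
For an integer $u\ge1$, call a matrix $A$ \emph{$u$-regular} if its column submatrices satisfy
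\[
\norm{A_J^\top A_J-I}_{\rm op}\le\tfrac18\sqrt{\abs J/u}\qquad\text{whenever }\abs J\le2u.
\]
Let $A\in\R^{r\times p}$ have independent entries, either $\mathcal N(0,1/r)$ or uniform on $\{\pm r^{-1/2}\}$, and let $0<\delta,\zeta<1$. By \cite[Theorem~9.2]{FR}, if $r\ge C\delta^{-2}(k\log(ep/k)+\log(2/\zeta))$ then, with probability at least $1-\zeta$, the left side is at most $\delta$ for all $\abs J\le k$. Take $\delta=\frac18\sqrt{k/u}$ and $\zeta=p^{-2}$ for each $k\le\min\{2u,p\}$. It follows that $A$ is $u$-regular with probability at least $1-1/p$ as soon as $r\ge Cu\log p$.

Let $\Gamma^{>a}$ be obtained from $\Gamma$ by setting to zero the entries of modulus at most $a$. The next lemma is a thresholded form of the sorting argument of \cite{CT}.

\begin{lemma}\label{lem:thresh}
If $A$ is $u$-regular and $\abs{A^\top A\Gamma}_\infty\le\lambda$ then, for every $q\in[2,\infty]$,
\[
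\abs{\Gamma^{>2\lambda}}_q\le\frac2{\sqrt u}\norm\Gamma_{1,q}.
\]
\end{lemma}
\begin{proof}
Let $\gamma$ be a column of $\Gamma$. We claim that $\norm{\gamma^{>2\lambda}}_2\le2\norm\gamma_1/\sqrt u$. Let $k$ be the smaller of $u$ and the number of entries of modulus above $2\lambda$. We may assume $k\ge1$. Sort the entries by decreasing modulus into blocks $J_0,J_1,\dots$ of size $k$, the last one possibly smaller. Then $\sum_{i\ge1}\norm{\gamma_{J_i}}_2\le\norm\gamma_1/\sqrt k$ and $\sqrt k\lambda\le\norm{\gamma_{J_0}}_2/2$. Restricting $\gamma=A^\top A\gamma-(A^\top A-I)\gamma$ to $J_0$, we obtain
\[
\norm{\gamma_{J_0}}_2\le\sqrt k\,\lambda+\frac14\sqrt{\frac ku}\sum_{i\ge0}\norm{\gamma_{J_i}}_2\le\frac34\norm{\gamma_{J_0}}_2+\frac{\norm\gamma_1}{4\sqrt u}.
\]
So $\norm{\gamma_{J_0}}_2\le\norm\gamma_1/\sqrt u$. If $k<u$, then $\gamma^{>2\lambda}=\gamma_{J_0}$. If $k=u$, the other blocks contribute at most $\norm\gamma_1/\sqrt u$. This proves the claim.

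The $\ell_q$ norm of column $l$ of $\Gamma^{>2\lambda}$ is therefore at most $2u^{-1/2}\sum_j\abs{\Gamma_{jl}}$. Take the $\ell_q$ norm in $l$ and use the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}(ii)]
With probability at least $1-1/p$, the design is $u$-regular for $u=\lceil64\,n_{\rm G}\rceil$. Let $\abs S\le s$, $\lambda=\abs{\X^\top\X\Gamma}_\infty$ and $\Gamma'=\Gamma^{>2\lambda}$. By H\"older's inequality,
\[
\norm{\Gamma'_S}_{1,q}\le\min\big\{s^{1-1/q}\abs{\Gamma'}_q,\ \sqrt s\,\abs{\Gamma'}_2\big\},\qquad\norm\Gamma_{1,2}\le m^{1/2-1/q}\norm\Gamma_{1,q}.
\]
Lemma~\ref{lem:thresh}, with exponents $q$ and $2$, gives $\norm{\Gamma'_S}_{1,q}\le2\sqrt{n_{\rm G}/u}\,\norm\Gamma_{1,q}$. Hence
\[
\norm{\Gamma_S}_{1,q}\le2\lambda m^{1/q}s+\tfrac14\norm\Gamma_{1,q}.
\]
This is \eqref{H} with $E'=\ell_\infty$, $\W=\{x_j/2:j\le p\}$ and $D=4m^{1/q}s$. Lemma~\ref{lem:DS}, Proposition~\ref{prop:noise} and \eqref{rho} conclude.
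\end{proof}

The same proof applies to a random sign matrix, whose columns have norm one. This proves Theorem~\ref{thm:main}(ii) when $m\le\sqrt{s/\Lambda}$, since then $n_\star=n_{\rm G}$.

\subsection{Mixed construction}
Assume now that $m>\sqrt{s/\Lambda}$, and set $\nu=\lceil\sqrt{s/\Lambda}\,\rceil$. We merge the right vertices of an expander in groups of $\nu$ and replace each group by a dense block. Such compositions of a graph with a dense matrix are classical, see \cite{GSTV,GLR}. What matters here is the size and the weight of the blocks.

\begin{enumerate}
\item Take $h_1,\dots,h_d$ from Lemma~\ref{lem:random}, and cut $[M]$ into $\lceil M/\nu\rceil$ intervals of length at most $\nu$.
\item For each $t\le d$ and each interval, form the \emph{cell} $Q\subseteq[p]$ of those $j$ for which $h_t(j)$ lies in the interval. Cells are indexed by these pairs, so every $j$ lies in exactly $d$ of them.
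\item Take sign matrices $A$ and $G$ with unit columns that are $u_A$-regular and $u_G$-regular, with at most $Cu_A\log p$ and $Cu_G\log p$ rows, where
\[
u_A=\lceil2^{10}\nu^{2-2/q}\rceil,\qquad u_G=\lceil2^{10}s\,\nu^{1-2/q}\rceil.
\]
\item Let $D_Q$ be the coordinate projection onto $Q$. Stack the matrices $d^{-1/2}AD_Q$, one for each cell, into a matrix $P$.
\item With $\eta=\frac12\nu^{-1/q}$, set
$\X=\begin{pmatrix}\sqrt{1-\eta^2}\,G\\ \eta\,P\end{pmatrix}$.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:main}(ii)}
The columns of $\X$ have norm one. The number of rows is at most
\[
C\big(u_G+d\lceil M/\nu\rceil u_A\big)\log p\le Cs\,\nu^{1-2/q}\log^2p\le Cn_\star\log^2p.
\]

\emph{Sparse eigenvalues.} Let $\gamma$ be an $s$-sparse unit vector. Then $\frac78\le\norm{G\gamma}_2^2\le\frac98$, so $\norm{\X\gamma}_2^2\ge\frac34\cdot\frac78\ge\frac12$. Cutting a support into pieces of size at most $u_A$ shows that $\Lambda_s(A)\le\frac98\lceil s/u_A\rceil$. Moreover $\norm{P\gamma}_2^2=d^{-1}\sum_Q\norm{AD_Q\gamma}_2^2\le\Lambda_s(A)$. Since $s/\nu^2\le\Lambda$ and $\Lambda\ge3/2$,
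\[
\norm{\X\gamma}_2^2\le\frac98\Big(1+\frac{\eta^2s}{u_A}\Big)\le\frac98\big(1+2^{-12}\Lambda\big)\le\Lambda.
\]

\emph{Test vectors.} Let $\W$ contain the columns of $G$, placed in the top block of rows. For each cell $Q$ and each $j\in Q$, let it also contain column $j$ of $A$, placed in the block of $Q$. These are at most $p(d+1)$ unit vectors. Fix $\Gamma$ and $\abs S\le s$, and put $\lambda=\max_{w\in\W}\norm{w^\top\X\Gamma}_\infty$. Then
\[
\abs{G^\top G\Gamma}_\infty\le2\lambda,\qquad\abs{A_Q^\top A_Q\Gamma_Q}_\infty\le\lambda'/2\ \text{ for every }Q,
\]
where $\lambda'=4\lambda\sqrt d\,\nu^{1/q}$. Split $\Gamma=\Gamma^0+\Gamma^1+\Gamma^2$ according to whether the modulus of an entry lies in $[0,4\lambda]$, in $(4\lambda,\lambda']$ or in $(\lambda',\infty)$.

\emph{Small entries.} Clearly $\norm{\Gamma^0_S}_{1,q}\le4\lambda m^{1/q}s$.

\emph{Medium entries.} These are controlled by $G$. Put $\vartheta=2/q$. Lemma~\ref{lem:thresh} with exponent $2$ gives
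\[
\abs{\Gamma^1}_2\le\frac{2m^{1/2-1/q}}{\sqrt{u_G}}\norm\Gamma_{1,q}\le\frac1{16\sqrt s}\Big(\frac m\nu\Big)^{(1-\vartheta)/2}\norm\Gamma_{1,q}.
\]
We interpolate between this bound and $\abs{\Gamma^1}_\infty\le\lambda'$. By the choice of $\eta$, the powers of $\nu$ cancel:
\begin{align*}
\norm{\Gamma_S^1}_{1,q}\le s^{1-1/q}(\lambda')^{1-\vartheta}\abs{\Gamma^1}_2^{\vartheta}
&\le\big(4\lambda\sqrt d\,m^{1/q}s\big)^{1-\vartheta}\big(\tfrac1{16}\norm\Gamma_{1,q}\big)^\vartheta\\
&\le4\lambda\sqrt d\,m^{1/q}s+\tfrac1{16}\norm\Gamma_{1,q}.
\end{align*}

\emph{Large entries.} These are controlled by the graph. By \eqref{expansion} and Hall's theorem, there are disjoint sets $I_i\subseteq N(i)$, $i\in S$, of size $\lceil d/2\rceil$. For each $(t,h_t(i))\in I_i$, assign $i$ to the cell of level $t$ that contains it. Each $i$ is assigned to at least $d/2$ cells. A cell $Q$ corresponds to at most $\nu$ right vertices, so the set $S_Q$ assigned to it has size at most $\nu$. The matrix $A_Q$ is $u_A$-regular, and Lemma~\ref{lem:thresh} gives
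\[
\norm{\Gamma^2_{S_Q}}_{1,q}\le\nu^{1-1/q}\abs{\Gamma_Q^2}_q\le\frac{2\nu^{1-1/q}}{\sqrt{u_A}}\norm{\Gamma_Q}_{1,q}\le\frac1{16}\norm{\Gamma_Q}_{1,q}.
\]
Summing over the cells yields $\frac d2\norm{\Gamma_S^2}_{1,q}\le\frac d{16}\norm\Gamma_{1,q}$.

Adding the three bounds, we obtain
\[
\norm{\Gamma_S}_{1,q}\le8\sqrt d\,m^{1/q}s\,\lambda+\tfrac14\norm\Gamma_{1,q}.
\]
This is \eqref{H} with $E'=\ell_\infty$. Take $\lambda_{\rm d}=\sigma\rho_{\ell_\infty}(p(d+1))$. By Lemma~\ref{lem:DS} and Proposition~\ref{prop:noise}, the selector \eqref{dantzig} satisfies \eqref{OI} with $K_2=4$ and $K_1\le C\sqrt{d\log(pm)}\le C\log(pm)$.\qed

\section{Conclusions}

Expander designs and Gaussian designs, which are alike for one response, are far apart for many. Up to logarithmic factors, the number of observations needed for \eqref{OI} is as follows.
\[
\begin{array}{l|c|c}
\text{Design}&\text{general }m,\ q&m=s,\ q=\infty\\\hline
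\text{Random expander}&s&s\\
\text{Best restricted isometry}&s\min\{m,\sqrt s\}^{1-2/q}&s^{3/2}\\
\text{Gaussian}&s\min\{m,s\}^{1-2/q}&s^2
\end{array}
\]
Gaussian designs are thus nearly optimal among restricted isometries for up to $\sqrt s$ responses, but not beyond when $q>2$. The failure of $\mathrm{RIP}_2$ noted in \cite{dC} is necessary for the performance in the first line. We have not determined the exact logarithmic factors, nor the analogue of Theorem~\ref{thm:main} for $p<s^2$.

\end{document}
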